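# Multi-facet Contextual Bandits: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

MuFasa, due to Ban, He and Cook, plays one arm from each of $K$ bandits and learns the combined reward with $K+1$ ReLU networks. Their main theorem is a regret bound of $\widetilde{\mathcal O}((K+1)\sqrt T)$. We give a short proof that imports no theorem about neural networks or bandits. The published argument treats the final reward as an unbiased observation at the *predicted* sub-rewards. Under that hypothesis, or a weaker one, we recover the bound with no loss in the constants. The published pseudocode does not meet the hypothesis, and we show that it can suffer linear regret. Two small changes to the algorithm remove the hypothesis at the cost of a factor $3$.

## 1 Introduction

A recommendation often has several parts, such as the items in a bundle, and the user responds both to the parts and to the whole. Ban, He and Cook [5] model this as a *multi-facet bandit*. Their algorithm, MuFasa, has one network for each facet and a shared network that combines the $K$ predictions. Their Theorem 5.4 bounds its regret when all sub-rewards are observed.

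The proof in [5] relies on six imported estimates. Two concern gradient descent and determinants [13], two concern linearization and gradient size [6], one gives gradient stability [2], and one gives kernel convergence [3]. The resulting errors are tracked separately. We know of no simpler proof in the literature.

One step of that proof also needs repair. It applies a single-network lemma to the shared network, with the predicted sub-rewards as contexts. However, the final reward is generated from the true sub-rewards, and the pseudocode trains on those. **Read as a claim about the unmodified pseudocode, the theorem is false.** We therefore prove it under the hypothesis that its proof uses, and also without that hypothesis for a repaired algorithm.

Our contributions are as follows.

(1) **Regret analysis.** We measure every approximation error as a multiple of the confidence width. One induction then controls training, linearization and the trained covariance matrix together. No additive errors remain, and no determinant of trained gradients is needed.

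(2) **Network analysis.** Only two facts about random networks are required. We derive both using one bilinear tail bound.

(3) **Counterexample and repair.** We give an instance on which the published pseudocode has linear regret. We restore the bound by training on the stored predictions and adding one observable term to one confidence radius.

## 2 Related Work

**Linear bandits.** The mixture martingale and the determinant potential are used as in Abbasi-Yadkori et al. [1]. Enlarging a radius to cover biased labels is standard for misspecified models; see [10]. Our bound on the total prediction error is a case of the ridge regression identity of Zhdanov and Kalnishkan [12].

**Neural bandits.** The closest work besides [5] is NeuralUCB [13], from which we take the plan of comparing gradient descent with ridge regression. We make the comparison in the covariance norm. Bounds of this type depend on an effective dimension and a norm parameter, and can be linear in $T$ in the worst case [7].

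**Wide networks.** The neural tangent kernel (NTK) is due to Jacot et al. [9]. Our Lemma 1 reproves versions of [3, Theorem 3.1] and [2, Theorem 5], and its ingredients are known. Gaussian conditioning comes from [3]. Counting changed gates and splitting matrices into blocks come from [2]. The sign symmetry appears in [2, 8].

**Composite rewards.** Li and Scarlett [11] propagate confidence bounds through noiseless cascades using Lipschitz envelopes. Atalar and Joe-Wong [4] train a second network on the predictions of a first, as our repair does.

## 3 Problem Definition

In round $t\in[T]$, the learner is offered a set $\mathbf S_t$ of at most $N$ combinations $\mathbf X=(x^1,\dots,x^K)$, with $\|x^k\|\le1$. These sets are fixed in advance. Write
$$\mathbf r(\mathbf X)=(h_k(x^k))_{k\le K},\qquad \mathcal H(\mathbf X)=H(\mathbf r(\mathbf X)).$$
After playing $\mathbf X_t$, the learner observes $\mathbf r_t=\mathbf r(\mathbf X_t)$ and $R_t=H(\mathbf r_t)+\xi_t$. The regret is
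$$\mathbf{Reg}=\sum_{t=1}^T\Big(\max_{\mathbf X\in\mathbf S_t}\mathcal H(\mathbf X)-\mathcal H(\mathbf X_t)\Big).$$

As in [5, Theorem 5.4], $H$ is $\bar C$-Lipschitz with $\bar C=1$. We make explicit two normalizations that [5] inherits from the results it cites. First, $|h_k|,|H|\le1$. Second, the $\xi_t$ are independent centered Gaussians of variance at most $1$.

Throughout, $C$ and $c$ denote large and small absolute constants, and $\|v\|_A^2=v^\top Av$.

## 4 The Algorithm

### 4.1 Neural network model

Each of $f_1,\dots,f_K,F$ is an independently initialized network of width $m$ and depth $L\ge2$:
$$f(x;\theta)=\sqrt m\,W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1a_0)\big),\qquad a_0=(x,x)/\sqrt2 .$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=0$. Initially $W_l=\operatorname{diag}(V_l,V_l)$ for $l<L$, where $V_l$ has independent $N(0,4/m)$ entries. The last layer is $W_L=(v^\top,-v^\top)$, where $v$ has independent $N(0,2/m)$ entries. This is the convention of [13]. It gives $f(\cdot;\theta_0)=0$, which the proof in [5] uses.

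The assembled network is $\mathcal F(\mathbf X;\theta)=F(\mathbf f(\mathbf X;\theta))$, where $\mathbf f(\mathbf X;\theta)=(f_k(x^k))_{k\le K}$. Let $\mathbf f_t=\mathbf f(\mathbf X_t;\theta_{t-1})$ be the prediction made in round $t$.

For a single network, put $u=\sqrt m(\theta-\theta_0)$ and
$$\phi_u(x)=\nabla_uf(x;\theta)=\nabla_\theta f(x;\theta)/\sqrt m,\qquad \phi=\phi_0.$$
These maps are positively homogeneous in $x$.

### 4.2 Training process

After round $t$, each network takes $J$ gradient steps of size $\eta$, starting from $\theta_0$, on
$$\tfrac12\sum_{i\le t}(f(x_i;\theta)-y_i)^2+\tfrac12m\lambda\|\theta-\theta_0\|^2 .$$
For $f_k$, the samples $(x_i,y_i)$ are $(x_i^k,r_i^k)$ and the *target* is $h_k$. For $F$, the samples are $(\mathbf f_i,R_i)$ and the target is $H$.

The matrices and the proof of [5, Theorem 5.3] also treat the $\mathbf f_i$ as the contexts of $F$. Algorithm 2 of [5] trains on $\mathbf r_i$ instead; we return to it in Section 6.

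### 4.3 Upper confidence bound

For one network, let $\Phi_t$ have rows $\phi(x_1)^\top,\dots,\phi(x_t)^\top$, and let $y=(y_i)_{i\le t}$. Define
$$A_t=\lambda I+\Phi_t^\top\Phi_t,\qquad \hat u_t=A_t^{-1}\Phi_t^\top y,$$
$$\Gamma_t=\log\det(A_t/\lambda),\qquad w_t(x)=\|\phi(x)\|_{A_t^{-1}}.$$
Let $\tilde w_t$ be the same width with all gradients taken at $\theta_t$. With $\iota=\log\frac{K+1}\delta$, the bonus of [5] is
$$\mathcal B_t(x)=\gamma_1\tilde w_t(x)+\big(\sqrt{\Gamma_t+2\iota}+\sqrt\lambda S\big)w_t(x),$$
where $\gamma_1=1+(\lambda+\mathcal O(tL))(1-\eta m\lambda)^{J/2}\sqrt{t/\lambda}$. We omit their term $\gamma_1\gamma_3+\gamma_4$, which is the same for all arms and affects no decision.

Round $t+1$ plays a maximizer of $\mathcal F(\mathbf X;\theta_t)+\mathrm{UCB}_t(\mathbf X)$, where, writing $\mathbf f=\mathbf f(\mathbf X;\theta_t)$,
$$\mathrm{UCB}_t(\mathbf X)=\sum_{k=1}^K\mathcal B_t^k(x^k)+\mathcal B_t^F(\mathbf f)+E_t\,w_t^F(\mathbf f).$$
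We treat two versions together.

- **Version I** takes $E_t=0$. This is the published selection rule.
- **Version II** takes $E_t^2=\sum_{i\le t}\min\{4,\|\mathbf f_i-\mathbf r_i\|^2\}$, which the learner observes.

## 5 Regret Analysis

We begin with one network, pass to the assembled network, and then bound the regret. The kernel $\Theta$ and the effective dimension $\widetilde P$ are defined in the Appendix, which also proves the two lemmas below.

**Lemma 1.** *Fix unit vectors $x,\bar x$. Let $0<\varepsilon\le1$, $p\ge\log(2L)$ and $m\ge CpL^{10}\varepsilon^{-4}\log m$. Each of the following holds with probability at least $1-e^{-p}$.*

*(a) $|\langle\phi(x),\phi(\bar x)\rangle-\Theta(x,\bar x)|\le\varepsilon$.*

*(b) $\|\phi_u(x)-\phi(x)\|\le\varepsilon\|\phi(x)\|$ for all $u$ with $\|u\|/\sqrt m\le c\,\varepsilon^3L^{-7}(\log m)^{-3/2}$.*

**Realizability.** As in [5, Lemma 5.2], we assume that the targets are linear in the initial gradients, with bounded norm.

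> **(R)** For each network there is $u^*$ with $\|u^*\|\le S$ such that its target equals $\langle\phi(x),u^*\rangle$ at every input $x$ evaluated during the run. Also, $\|\mathbf f_t\|\le B$ for all $t$, where $B\ge1$ is fixed.

The analysis in [5] treats all contexts as lying in the unit ball, which is the case $B=1$. The Appendix gives a value of $B$ that is always valid.

The labels of $F$ have total bias
$$\Lambda_t=\Big(\sum_{i\le t}\big(H(\mathbf r_i)-H(\mathbf f_i)\big)^2\Big)^{1/2}.$$
The conditions of [5, Lemma 5.2], imposed on $F$, say that $\Lambda_T=0$. For Version I only, we assume the following weaker condition.

> **(U)** The vector $u^*$ of the shared network satisfies $\|u^*\|+\Lambda_T/\sqrt\lambda\le S$.

**Parameters.** Put
$$Y^2=8\Big(T+\log\frac4\delta\Big),\qquad \chi=1+\frac{2TLB^2}\lambda,\qquad \nu_0=\frac1{64Y(1+\log\chi)},$$
$$\varepsilon=\nu_0/\sqrt\chi,\qquad p=\log\big(8L(K+1)T^2N^{2T}/\delta\big).$$
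We require
$$\frac m{\log^3m}\ge C\max\Big\{\frac{Y^2L^{14}}{\lambda\varepsilon^6},\ pL^{10}(\varepsilon^{-4}+T^6B^8)\Big\},\qquad \eta\le\frac1{m\lambda\chi}.\tag{1}$$
We take $J$ large enough that $\gamma_1\le4/3$ and $(1-\eta m\lambda)^J\le1/(4Y)$. For the largest permitted $\eta$, it suffices to take $J=\widetilde{\mathcal O}(\chi)$.

**Lemma 2.** *There is an event of probability at least $1-\delta$ on which (R) implies the following, for every network, every $t\le T$ and every evaluated input $x$.*

*(a) $\Gamma_T\le\Gamma:=\widetilde P\log(1+T/\lambda)+1/\lambda$.*

*(b) $|f(x;\theta_t)-\langle\phi(x),\hat u_t\rangle|\le\frac12w_t(x)$ and $\frac89w_t(x)\le\tilde w_t(x)\le\frac98w_t(x)$.*

*(c) $\|\hat u_t-u^*\|_{A_t}\le\sqrt{\Gamma_t+2\iota}+\sqrt\lambda\|u^*\|+\Lambda_t$, where $\Lambda_t$ is present only for $F$.*

**Theorem 3.** *Assume (R), and for Version I also (U). On the event of Lemma 2, for all $t<T$ and $\mathbf X\in\mathbf S_{t+1}$,*
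$$|\mathcal F(\mathbf X;\theta_t)-\mathcal H(\mathbf X)|\le\mathrm{UCB}_t(\mathbf X).$$

*Proof.* Since $\gamma_1\tilde w_t\ge w_t/2$, Lemma 2 and Cauchy–Schwarz give $|f_k-h_k|\le\mathcal B_t^k$.

For $F$ we have $\sqrt\lambda\|u^*\|+\Lambda_t\le\sqrt\lambda S+E_t$. In Version I this follows from (U). In Version II it holds because $H$ is $1$-Lipschitz and $|H|\le1$, so that $\Lambda_t\le E_t$. Hence $|F-H|\le\mathcal B_t^F+E_tw_t^F$ at $\mathbf f$.

Finally, $|H(\mathbf f)-H(\mathbf r(\mathbf X))|\le\sum_k|f_k(x^k)-h_k(x^k)|$. ∎

**Theorem 4.** *Let*
$$\mathcal R=2(K+1)\sqrt{T\Gamma}\,\Big(\sqrt{\Gamma/2+2\iota}+\sqrt\lambda S+2\Big).$$
*With the parameters above, each of the following holds with probability at least $1-\delta$.*

*(i) In Version I, if (R) and (U) hold, then $\mathbf{Reg}\le\mathcal R$.*

*(ii) In Version II, if (R) holds, then $\mathbf{Reg}\le3\mathcal R$.*

*Proof.* By Theorem 3 and the selection rule, the regret of round $t$ is at most $2\min\{1,\mathrm{UCB}_{t-1}(\mathbf X_t)\}$. The function $\min\{1,\cdot\}$ is subadditive, so we may treat each network separately.

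Fix a network and write $w=w_{t-1}(x_t)$. The matrix determinant lemma gives
$$g_t:=\Gamma_t-\Gamma_{t-1}=\log(1+w^2)\ge\frac{w^2}{1+w^2}.$$
A minimum is at most a weighted mean, so
$$\min\{a,b\}\le\frac{aw^2+b}{1+w^2}.\tag{2}$$
The network's bonus is at most $c_tw$, where $c_t=\sqrt{\Gamma_{t-1}+2\iota}+\sqrt\lambda S+\frac32$, with $E_T$ added for $F$. By (2),
$$\min\{1,c_tw\}\le\sqrt{(1+c_t^2)g_t}\le(c_t+\tfrac12)\sqrt{g_t}.$$
Now $\sum_tg_t\le\Gamma$ and $\sum_t\Gamma_{t-1}g_t\le\Gamma^2/2$. Applying Cauchy–Schwarz and summing over the networks gives
$$\mathbf{Reg}\le\mathcal R+2E_T\sqrt{T\Gamma}.\tag{3}$$
This proves (i).

For (ii) we bound $E_T$. Fix a sub-network. Its labels are exact, so its ridge prediction error is
$$d_t=\langle\phi(x_t),\hat u_{t-1}-u^*\rangle=-\lambda\phi(x_t)^\top A_{t-1}^{-1}u^*.$$
The Sherman–Morrison formula gives
$$\sum_t\frac{d_t^2}{1+w_{t-1}(x_t)^2}=\lambda^2\sum_tu^{*\top}(A_{t-1}^{-1}-A_t^{-1})u^*\le\lambda\|u^*\|^2.$$
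By Lemma 2(b), the network's own prediction error $e_t$ satisfies $e_t^2\le2d_t^2+w^2/2$. Thus (2) yields $\sum_t\min\{4,e_t^2\}\le2\lambda\|u^*\|^2+5\Gamma$. Summing over the sub-networks,
$$E_T\le\sqrt{K(2\lambda S^2+5\Gamma)}\le2(K+1)\big(\sqrt\lambda S+\sqrt{\Gamma/2}\big).$$
The last term of (3) is therefore at most $2\mathcal R$. ∎

**Comparison with the published bound.** In our notation, the bound of [5, Theorem 5.4] is
$$2(K+1)\sqrt{T(\Gamma+1)}\Big(\sqrt{(\widetilde P-2)\big(\log(1+T/\lambda)+\iota\big)+1/\lambda}+\sqrt\lambda S+2\Big)+2(K+1).$$
This is at least $\mathcal R$ whenever $\widetilde P\ge4$. The coefficient $\widetilde P-2$ is an algebraic slip, and the radicand can be negative when $\widetilde P<2$. The estimates in [5] actually produce $\Gamma+2\iota$ under that root. With this correction, $\mathcal R$ is smaller for every $\widetilde P$.

**Comparison of the conditions.** For $B=1$, our step size and iteration count have the same order as in [5]. With the other parameters fixed, (1) asks for width $\widetilde{\mathcal O}(T^7)$. This is the published power of $T$, although the logarithms and the dependence on the other parameters differ. The proof in [5] needs more than its stated width: its step $T\gamma_4\le1$ alone requires $m$ of order $T^{10}$.

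## 6 A Counterexample

Here we consider the published pseudocode. It trains $F$ on $(\mathbf r_i,R_i)$, builds the widths of $F$ from the $\mathbf f_i$, and has $E_t=0$.

**Proposition 5.** *Let $L=2$, $\lambda=B=1$, $S=2$, $\delta=1/10$ and $\eta=1/(m\chi)$. There are constants $n$ and $K$, and an instance, with the following property. For every $T>n$ and all sufficiently large $m$ and $J$, with probability at least $1/2$, (R) holds and the published pseudocode has*
$$\mathbf{Reg}=\frac{T-n}{2\sqrt5},\qquad \Gamma=\mathcal O(\log n).$$

*Proof.* Take $n$ large, $s=n^{-2}$ and $K=n^4+1$. Contexts are scalars and $h_k(x)=x/2$. Let $H(z)$ be $\langle v,z\rangle$ clipped to $[-1,1]$, where $v=(1,-2s,\dots,-2s)/\sqrt5$ is a unit vector.

The first $n$ rounds offer only $(1,s,\dots,s)$. Its sub-reward vector $\mathbf r$ has $H(\mathbf r)=-1/(2\sqrt5)$. Later rounds offer $\mathbf 0$ and $\mathbf e_1=(1,0,\dots,0)$, with mean rewards $0$ and $1/(2\sqrt5)$.

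Let $m,J\to\infty$. Apply Lemma 1 and Lemma 6 of the Appendix with $\nu\to0$, on the event $\|y\|\le Y$, which has probability at least $1-\delta/4$. All predictions and widths through round $n+1$ then converge in probability to those of ridge regression with kernel $\Theta$. We compute in this limit.

For unit vectors with inner product $\rho$, we have $\Theta=\rho\kappa'(\rho)+\kappa(\rho)$. Its power series has nonnegative coefficients, infinitely many of which are positive, and the coefficient of $\rho$ is $1$. For positive scalars, $\Theta(x,\bar x)=2x\bar x$.

*The bonus of $\mathbf e_1$ is small.* After $i\le n$ rounds, the predicted sub-rewards of the forced combination are
$$z_i=\Big(\frac i{1+2i},\ \frac{is^3}{1+2is^2},\ \dots,\ \frac{is^3}{1+2is^2}\Big).$$
For $i\ge1$, this is within $n^{-3}$ of $c_i\mathbf e_1$, where $c_i=i/(1+2i)\in[\frac13,\frac12]$. The argument is the same whether $\mathbf f_i$ is read as $z_{i-1}$, $z_i$ or $z_n$.

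Since $\kappa'(\cos\alpha)=1-\alpha/\pi$, the kernel features of $z_i$ and $c_i\mathbf e_1$ differ by $\mathcal O(n^{-3/2})$. So the feature matrix of the $\mathbf f_i$ is within $\mathcal O(1/n)$, in Frobenius norm, of a rank-one matrix. That matrix has norm of order $\sqrt n$, and its rows are multiples of the feature of $\mathbf e_1$.

It follows that $\Gamma_n^F=\mathcal O(\log n)$ and $w_n^F(c_n\mathbf e_1)=\mathcal O(n^{-1/2})$. The first sub-network satisfies the same bounds at $x=1$, and the others have zero width at $x=0$. Hence $\mathrm{UCB}_n(\mathbf e_1)=\mathcal O(\sqrt{\log n/n})$.

*The prediction for $\mathbf e_1$ is negative.* The network $F$ was trained only at $\mathbf r$, and $\Theta(\mathbf r,\mathbf r)=1$. Its prediction is therefore
$$\Theta(c_n\mathbf e_1,\mathbf r)\,\frac{\sum_{i\le n}R_i}{1+n}.$$
The first factor is at least $\langle c_n\mathbf e_1,\mathbf r\rangle\ge1/6$. So the prediction is below $-1/40$ with probability tending to $1$ as $n$ grows.

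The score of $\mathbf 0$ is exactly zero, so for large $n$ the algorithm plays $\mathbf 0$. A zero input changes no loss gradient and no matrix. The algorithm therefore plays $\mathbf 0$ in every remaining round, which gives the stated regret and the stated $\Gamma$.

*Condition (R) holds.* The nonzero inputs of $F$ lie on the rays through $\mathbf e_1,z_1,\dots,z_n,\mathbf r$. These rays are distinct, and their pairwise cosines lie in $[0,1)$. High entrywise powers of the cosine matrix tend to $I$, so the kernel matrix $G$ of these points is positive definite.

The matrix $G$ also dominates the linear Gram matrix. Hence the vector $\mathbf h$ of values of $H$ satisfies $\mathbf h^\top G^{-1}\mathbf h\le\|v\|^2=1$. By Lemma 1(a), the minimum-norm interpolant at finite width has norm at most $2$ with probability tending to $1$. The same holds for each sub-network, whose inputs lie on one ray. All inputs lie in the unit ball. ∎

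## 7 Conclusion

The regret analysis of MuFasa reduces to gradient stability, kernel convergence and linear algebra, once errors are measured relative to the confidence width. The shared network also sees biased labels, and ignoring this can cause linear regret. The bias has an observable upper bound, and accounting for it costs only a constant factor.

## Appendix

### A.1 Definitions

**NTK.** For standard Gaussians $g,\bar g$ with correlation $\rho$, let $\kappa(\rho)=2\,\mathbb E\,\sigma(g)\sigma(\bar g)$. Then
$$\kappa'(\rho)=2\,\mathbb P(g>0,\ \bar g>0)=\tfrac12+\tfrac1\pi\arcsin\rho .$$
For unit vectors, set $\rho_0=\langle x,\bar x\rangle$ and $\rho_l=\kappa(\rho_{l-1})$, and define
$$\Theta(x,\bar x)=\sum_{l=0}^{L-1}\rho_l\prod_{j=l}^{L-2}\kappa'(\rho_j).$$
Extend $\Theta$ by positive homogeneity. In particular, $\Theta(x,x)=L\|x\|^2$.

**Effective dimension.** For each network, let $M=(\Theta(x_i,x_j))_{i,j\le T}$. Then $\widetilde P$ is the largest of the $K+1$ values of $\log\det(I+M/\lambda)/\log(1+T/\lambda)$.

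This $M$ is the NTK matrix of the network actually initialized. In the notation of [5] it is $\mathbf M^{L-1}$, whereas their definition prints $(\mathbf M^L+\boldsymbol\Sigma^L)/2$. Since $\kappa'-\frac12$ has nonnegative Taylor coefficients, the Schur product theorem shows that the printed matrix dominates $M/4$. Our results therefore also hold for the printed definition, with $4\widetilde P$ in place of $\widetilde P$.

### A.2 Gradient descent

Fix a network and a time $t$, and drop the subscript $t$. The next lemma is deterministic.

**Lemma 6.** *Let $\|y\|\le Y$, $\lambda+\|\Phi\|_F^2\le\lambda\chi$, $\eta m\lambda\chi\le1$ and $0<\nu\le\nu_0$. Suppose that*
$$\|\phi_u(z)-\phi(z)\|\le\nu\chi^{-1/2}\|\phi(z)\|$$
*for all $\|u\|\le3Y/\sqrt\lambda$ and $z\in\{x_1,\dots,x_t,x\}$. Then the trained network satisfies*
$$|f(x)-\langle\phi(x),\hat u\rangle|\le Y\big[(1-\eta m\lambda)^J+11\nu(1+\log\chi)\big]w(x),$$
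$$\tfrac{1-\nu}{1+\nu}\,w(x)\le\tilde w(x)\le\tfrac{1+\nu}{1-\nu}\,w(x).$$

*Proof.* We use $\lambda I\preceq A\preceq\lambda\chi I$ and $\|\Phi^\top v\|_{A^{-1}}\le\|v\|$. The latter gives $\|\hat u\|_A\le Y$.

Suppose that $\|u\|_A\le3Y$. Integrating the gradient along the segment from $0$ to $u$ gives
$$|f(z;u)-\langle\phi(z),u\rangle|\le3\nu Y\|\phi(z)\|/\sqrt{\lambda\chi}.\tag{4}$$
The preactivations are piecewise polynomial along the segment, so the chain rule is valid outside finitely many points.

By (4), the vector $d$ of linearization errors on the training inputs has $\|d\|\le3\nu Y$. The gradient matrix $\Phi_u$ satisfies $\|\Phi_u-\Phi\|\le\nu\sqrt\lambda$. The gradient of the loss in $u$ equals $A(u-\hat u)+q$, where
$$q=\Phi^\top d+(\Phi_u-\Phi)^\top(\Phi u+d-y).$$
Consequently $\|q\|_{A^{-1}}\le3\nu Y+\nu(4Y+3\nu Y)\le8\nu Y$.

In the variable $u$, the step size is $\bar\eta=\eta m$. Thus the iterates satisfy
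$$u_j-\hat u=-(I-\bar\eta A)^j\hat u-\bar\eta\sum_{i<j}(I-\bar\eta A)^{j-1-i}q_i.$$
Put $a_0=\bar\eta\lambda$. Every eigenvalue $a$ of $\bar\eta A$ lies in $[a_0,\chi a_0]\subset(0,1]$, so
$$a(1-a)^i\le a_0(1-a_0)^i+\int_{a_0}^{\chi a_0}(1-s)^i\,ds.$$
Summing over $i\ge0$ gives $\sum_i\|\bar\eta A(I-\bar\eta A)^i\|\le1+\log\chi$. If all earlier iterates have $A$-norm at most $3Y$, we obtain
$$\|u_j-\hat u\|_A\le Y(1-a_0)^j+8\nu Y(1+\log\chi)\le2Y.\tag{5}$$
Then $\|u_j\|_A\le3Y$, so (5) holds for every $j$ by induction. At $z=x$, the right side of (4) is at most $3\nu Yw(x)$. Together with (5), this proves the first claim.

For the second, let $u=u_J$ and $\tilde A=\lambda I+\Phi_u^\top\Phi_u$. Since $\|v\|_A=\|(\Phi v,\sqrt\lambda v)\|$, we have
$$\big|\|v\|_{\tilde A}-\|v\|_A\big|\le\nu\|v\|_A.$$
Pass to the dual norms and use $\|\phi_u(x)-\phi(x)\|_{A^{-1}}\le\nu w(x)$. ∎

### A.3 Proof of Lemma 2

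We intersect three events.

*Initialization.* Each sub-network has at most $TN$ possible inputs. The sub-rewards are noiseless, so an input of $F$ is determined by the initial sub-networks and a sequence of at most $T$ combinations. Hence all inputs of $F$ lie in a set of size at most $TN^T$ that is independent of the initialization of $F$.

Apply Lemma 1 to the normalized nonzero members of these sets. Use accuracy $T^{-3/2}B^{-2}$ in part (a) and accuracy $\varepsilon$ in part (b). By the choice of $p$, the total failure probability is at most $\delta/4$. By (1), the ball in part (b) contains $\{\|u\|\le3Y/\sqrt\lambda\}$.

*Label size.* Gaussian concentration gives $\|\xi\|\le\sqrt T+\sqrt{2\log(4/\delta)}$, except with probability $\delta/4$. Then $\|y\|\le Y$ for every network.

*Noise.* Condition on the initializations and consider $F$. Its input $\mathbf f_t$ is determined before $\xi_t$ is drawn. So for each $v$,
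$$\exp\big(\langle v,\Phi_t^\top\xi\rangle-\tfrac12\|\Phi_tv\|^2\big)$$
is a supermartingale. Its average over $v\sim N(0,I/\lambda)$ is $\exp\big(\frac12\|\Phi_t^\top\xi\|_{A_t^{-1}}^2-\frac12\Gamma_t\big)$. By Ville's inequality, $\|\Phi_t^\top\xi\|_{A_t^{-1}}^2\le\Gamma_t+2\iota$ for all $t$, except with probability $\delta/(K+1)\le\delta/2$.

Now assume these three events and (R). We have $\|\Phi_T\Phi_T^\top-M\|_F\le T^{-1/2}$. Concavity of $\log\det$ gives
$$\Gamma_T\le\log\det(I+M/\lambda)+\operatorname{tr}\big[(\lambda I+M)^{-1}(\Phi_T\Phi_T^\top-M)\big]\le\Gamma,$$
because $\|(\lambda I+M)^{-1}\|_F\le\sqrt T/\lambda$. This is (a).

Next, $\|\phi(x)\|^2\le2L\|x\|^2$, so Lemma 6 applies with $\nu=\nu_0$. This gives (b), since $\frac14+\frac{11}{64}<\frac12$ and $\nu_0\le\frac1{64}$.

For (c), write the labels of $F$ as $y=\Phi_tu^*+\xi+\beta$, where $\beta_i=H(\mathbf r_i)-H(\mathbf f_i)$. For a sub-network, take $\xi=\beta=0$. Then
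$$A_t(\hat u_t-u^*)=\Phi_t^\top\xi+\Phi_t^\top\beta-\lambda u^*.$$
Taking $A_t^{-1}$-norms proves (c). ∎

For sub-networks, this proof does not use the bound on $\|\mathbf f_t\|$, and $\|\hat u_t\|\le\|u^*\|$. Hence (b) gives $|f_k|\le\sqrt{2L}(S+\lambda^{-1/2})$. So any $B\ge\max\{1,\sqrt{2KL}(S+\lambda^{-1/2})\}$ is automatically valid in (R).

### A.4 Proof of Lemma 1

Write $z_l=W_la_{l-1}$ and $a_l=D_lz_l$, where $D_l$ is the diagonal $0/1$ matrix of ReLU gates. Put $b_L=1$ and $b_l=D_lW_{l+1}^\top b_{l+1}$. Then
$$\phi(x)=(b_la_{l-1}^\top)_{l\le L}.$$
For $1\le j<l\le L$, let
$$Q_{lj}=W_lD_{l-1}W_{l-1}\cdots D_{j+1}W_{j+1}.$$
In particular, $W_{l+1}^\top b_{l+1}=Q_{Ll}^\top$. Bars denote the same objects for $\bar x$.

At initialization, the network consists of two copies of a *half network*. This has input $x$, width $n=m/2$ and weights $V_1,\dots,V_{L-1},\sqrt2v^\top$, all with independent $N(0,2/n)$ entries. Its vectors $a,b$ become $(a,a)/\sqrt2$ and $(b,-b)/\sqrt2$ in the full network, so inner products agree. Its matrices $Q$ become $\operatorname{diag}(Q,Q)$, or $(Q,-Q)/\sqrt2$ when $l=L$. Steps 1 and 2 concern the half network.

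We intersect polynomially many events in $L$, each failing with probability at most $e^{-Cp}$. Since $p\ge\log(2L)$, the total failure probability is at most $e^{-p}$.

**Step 1: a bilinear tail bound.** Let $e$ be a fixed unit vector, and let $v$ be a unit vector depending only on layers $1,\dots,j$. For $1\le q\le cn/L$, we claim that
$$\mathbb P\big(|e^\top Q_{lj}v|>C\sqrt{q/n}\big)\le3\exp(-q).\tag{6}$$

Set $v_j=v$ and $v_i=D_iW_iv_{i-1}$, and condition on the layers below $i$. If $a_{i-1}=0$, then $v_i=0$. Otherwise, negating a row of $W_i$ flips its gate, while preserving its law and its squared inner product with $v_{i-1}$.

Hence $\|v_i\|^2$ has the law of $\|v_{i-1}\|^2X$, where $X=\frac2n\sum_{r\le n}\beta_rg_r^2$ for independent fair bits $\beta_r$ and standard Gaussians $g_r$. This is an average of subexponential variables of mean $1$, so
$$\mathbb EX^q\le\mathbb E\exp(q(X-1))\le\exp(Cq^2/n).$$
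Therefore $\mathbb E\|v_{l-1}\|^{2q}\le\exp(q)$, and $\|v_{l-1}\|\le3$ except with probability $\exp(-q)$. Conditionally, $e^\top W_lv_{l-1}$ is $N(0,2\|v_{l-1}\|^2/n)$. This proves (6).

**Step 2: the kernel.** Put $\omega=\sqrt{p/n}$, and let $\hat\rho_l$ be the cosine between $a_l$ and $\bar a_l$. Bernstein's inequality, conditional on the preceding layers, gives
$$\|a_l\|=(1+\mathcal O(\omega))\|a_{l-1}\|,\qquad \hat\rho_l=\kappa(\hat\rho_{l-1})+\mathcal O(\omega),$$
$$\tfrac2n\operatorname{tr}(D_l\bar D_l)=\kappa'(\hat\rho_{l-1})+\mathcal O(\omega).$$
The function $\kappa$ is $1$-Lipschitz, and $\kappa'$ is $\frac12$-Hölder. Hence
$$\langle a_l,\bar a_l\rangle=\rho_l+\mathcal O(L\omega),\qquad \tfrac2n\operatorname{tr}(D_l\bar D_l)=\kappa'(\rho_{l-1})+\mathcal O(\sqrt{L\omega}).\tag{7}$$

For the backward vectors, let $\Pi$ project onto $\operatorname{span}(a_l,\bar a_l)$. Take an independent copy $\widetilde W$ of $W_{l+1}$, and put
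$$G=W_{l+1}(I-\Pi)+\widetilde W\Pi.$$
The two forward passes use $W_{l+1}$ only through $W_{l+1}\Pi$. So $G$ has the law of $W_{l+1}$ and is independent of $(\Pi,D_l,\bar D_l,b_{l+1},\bar b_{l+1})$.

Suppose that $\|b_{l+1}\|,\|\bar b_{l+1}\|\le2$. Then
$$W_{l+1}^\top b_{l+1}-G^\top b_{l+1}=\Pi Q_{Ll}^\top-\Pi G^\top b_{l+1}$$
has norm $\mathcal O(\omega)$. For the first term, apply (6) to an orthonormal basis of the range of $\Pi$. The second is Gaussian in at most two dimensions. The same bound holds for $\bar x$.

Bernstein's inequality for the columns of $G$, together with (7), now gives
$$\langle b_l,\bar b_l\rangle=\kappa'(\rho_{l-1})\langle b_{l+1},\bar b_{l+1}\rangle+\mathcal O(\sqrt{L\omega}).$$
Apply this also to the pairs $(x,x)$ and $(\bar x,\bar x)$. Downward induction keeps all these norms below $2$, and gives
$$\langle b_l,\bar b_l\rangle=\prod_{j=l-1}^{L-2}\kappa'(\rho_j)+\mathcal O(L^{3/2}\sqrt\omega).$$
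Thus $\sum_l\langle b_l,\bar b_l\rangle\langle a_{l-1},\bar a_{l-1}\rangle$ differs from $\Theta(x,\bar x)$ by $\mathcal O(L^{5/2}\sqrt\omega)\le\varepsilon$. This proves (a). We have also shown that $\frac12\le\|a_l\|\le2$, $\|b_l\|\le2$ and $\|\phi(x)\|^2\ge L/2$.

**Step 3: three properties of the initialization.** Set $\alpha=c\varepsilon L^{-3/2}$ and $s=\lfloor c\alpha^2m/\log m\rfloor$. The width assumption gives $s\ge Cp$. The full network has the following properties, each inherited from the half network.

1. *Every submatrix of $Q_{lj}$ with at most $s$ rows and $s$ columns has norm at most $\alpha$.* Apply (6) with $q=Cs\log m$. Take a union bound over the supports and over $\frac14$-nets of their unit spheres, each of size at most $9^s$.

2. *$\|Q_{lj}\|\le C\sqrt L$.* Split the matrix into $\mathcal O(L^2)$ blocks whose sides are a sufficiently small multiple of $n/L$. The same nets, with $q=cn/L$, bound each block by $C/\sqrt L$. Sum the squared norms.

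3. *At most $s/2$ coordinates of $z_l$, for $l<L$, have modulus below $csm^{-3/2}$.* In the half network, these coordinates are conditionally independent Gaussians with variance of order $1/m$. Apply Chernoff's bound.

**Step 4: perturbation.** The rest is deterministic. Replace each $W_l$ by $W_l+\Delta_l$, where $\sum_l\|\Delta_l\|_F^2\le\tau^2$ and $\tau=c\varepsilon^3L^{-7}(\log m)^{-3/2}$. Primes denote the perturbed quantities.

Put $\mu=CL\tau$ and $\zeta=CL^{3/2}\mu$. Choosing the constant in $\tau$ last, we have
$$\mu\le\zeta\le c(s/m)^{3/2}\le\alpha,\qquad L\alpha\le\tfrac12.$$

*Forward pass.* Let $y_l=(D_l'-D_l)z_l'$. We prove by induction on $l<L$ that $\|z_l'-z_l\|\le\zeta$, that at most $s$ gates of layer $l$ change, and that $\|y_l\|\le2\mu$. The first claim implies $\|a_l'\|\le3$.

Unrolling $a_l'-a_l=D_lW_l(a_{l-1}'-a_{l-1})+y_l+D_l\Delta_la_{l-1}'$ gives
$$z_l'-z_l=\sum_{j<l}Q_{lj}y_j+\Big(\Delta_la_{l-1}'+\sum_{j<l}Q_{lj}D_j\Delta_ja_{j-1}'\Big).\tag{8}$$
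Since $\sum_j\|\Delta_j\|\le\sqrt L\tau$, property 2 bounds the bracket by $\mu$ and the whole expression by $\zeta$.

If gate $i$ changes, then both $|z_{l,i}|$ and $|z_{l,i}'|$ are at most $|z_{l,i}'-z_{l,i}|$. By property 3, the number of changes is at most
$$s/2+\zeta^2/(csm^{-3/2})^2\le s.$$
Restrict (8) to the changed coordinates. Each earlier $y_j$ has at most $s$ nonzero entries, so property 1 gives $\|y_l\|\le L\alpha\cdot2\mu+\mu\le2\mu$. This closes the induction.

*Backward pass.* Let $v_l=W_{l+1}'^\top b_{l+1}'$ and $\tilde y_l=(D_l'-D_l)v_l$. Suppose that $\|\tilde y_j\|\le4\alpha$ and $\|b_j'\|\le3$ for $l<j<L$. Unrolling in the other direction gives
$$v_l=Q_{Ll}^\top+\sum_{l<j<L}Q_{jl}^\top\tilde y_j+r_l,\qquad\|r_l\|\le\mu,$$
where $r_l=\Delta_{l+1}^\top b_{l+1}'+\sum_{l<j<L}Q_{jl}^\top D_j\Delta_{j+1}^\top b_{j+1}'$.

Property 1 gives $\|\tilde y_l\|\le\alpha+L\alpha\cdot4\alpha+\mu\le4\alpha$. Property 2 gives
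$$\|b_l'-b_l\|\le\|v_l-Q_{Ll}^\top\|+\|\tilde y_l\|\le CL^{3/2}\alpha\le1.$$
This closes the downward induction.

Each of the $L$ blocks $b_la_{l-1}^\top$ therefore changes by at most $CL^{3/2}\alpha\le\varepsilon/2$ in Frobenius norm. The gradient changes by at most $\varepsilon\sqrt L/2\le\varepsilon\|\phi(x)\|$, which proves (b). ∎
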